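# When Foresight Is Inadmissible: Sharp Thresholds for Online Policy Optimization with Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with interference over time, an action changes the rewards of later individuals. Xiang, Wang and Cai (2025) take as optimal a foresighted oracle that credits each action with its entire future effect, and their best bound on the observed regret against it has order $T^{3/4}$. We determine how far this bound can be improved under an overlap condition. The regret can be negative at every horizon, and we characterize the nonnegative weight arrays for which this happens. When each individual is exposed to the last $g(t)$ actions, the criterion is $\sum_t g(t)^{-2}<\infty$, and then some policy gives every individual a strictly larger expected reward than the oracle does. For $g(t)=\lfloor\rho t^\alpha\rfloor$ with $\alpha>1/2$, the smallest regret that can be sustained at all large horizons is $-(G+o(1))T^{2\alpha-1}$, with $G$ explicit. Unknown parameters move the threshold from $1/2$ to $3/4$. For $\alpha>3/4$, one learning algorithm attains the constant $G$ at every parameter. For $1/2\le\alpha<3/4$, every algorithm falls behind the oracle by order $\sqrt T$ infinitely often, at almost every parameter, and this order is attained.

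## 1 Introduction

A contextual bandit algorithm assigns actions to arriving individuals and is judged against an oracle that knows the outcome model (Goldenshluger and Zeevi, 2013; Chen et al., 2021). Without interference, one oracle is best at every horizon. With *interference* over time, part of the effect of recent actions is still pending whenever the process is evaluated, so the best action depends on the horizon.

Xiang, Wang and Cai (2025) study this setting with an additive model motivated by vaccination messages and hotel prices. Their oracle adds to the immediate treatment effect the *interference effect on subsequent outcome* (ISO), summed over the infinite future. Their method FRONT learns this oracle. They bound two regrets: $R_1(T)$ counts the rewards observed by time $T$, and $R_2(T)$ counts all consequences of the first $T$ actions. Their main examples are interference windows of length $\lfloor\rho\sqrt t\rfloor$ and $\lfloor\rho t\rfloor$, and their best bound on $R_1(T)$ has order $T^{3/4}$. The oracle minimizes $R_2$. However, it is derived by rearranging a generally divergent series of rewards, and it need not be optimal for $R_1$.

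Recent work on bandits with interference mostly treats spillovers within a round (Xu et al., 2024; Gleich et al., 2026; Wang et al., 2026). Linear bandits with memory allow effects across rounds (Clerici et al., 2023; Ann et al., 2026), and Liu and Jia (2026) obtain nearly matching bounds that are additive in the memory length. Their comparator is the best action sequence for a given horizon, so their regret is nonnegative. We ask whether one policy can stay ahead of the infinite-horizon oracle at all large horizons.

The closest ideas come from economics and decision theory. An infinite-horizon allocation can be improved by postponing a cost forever (Samuelson, 1958). Cass (1972) and Balasko and Shell (1980) characterized this inefficiency by the convergence of a series, and our series test is an analogue of theirs. Our lower bounds average over horizons, in the manner of the method of Blyth (1951). The statistical obstacle is that a long average of actions is nearly collinear with the intercept, as Hayes and Levin (2024) showed for peer effects in networks. It plays the role of the uninformative price in dynamic pricing (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014), and we adapt the two-point argument used in that literature.

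We make three contributions. First, we give a **necessary and sufficient condition for the oracle to be admissible**, for general nonnegative weights. Of the two examples above, the square-root window is admissible and the linear window is not. We also find how much discounting restores admissibility.

Second, we find the **exact largest sustainable gain** over the oracle for windows of order $t^\alpha$. For $\alpha>3/4$, we attain it without knowing the parameters or the horizon.

Third, we prove that **the exponent $3/4$ is the threshold for learning**, by a lower bound that holds at almost every parameter. Above the threshold we also determine the trade-off between the two regrets. For the linear window, one can have $R_2(T)=O(\sqrt T)$ together with $R_1(T)\le-cT^{3/4}$.

| Window $\lfloor\rho t^\alpha\rfloor$ | Parameters known | Parameters unknown |
|---|---|---|
| $\alpha=1/2$ | $0$ | order $+\sqrt T$ |
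| $1/2<\alpha<3/4$ | $-GT^{2\alpha-1}$ | order $+\sqrt T$ |
| $\alpha=3/4$ | $-G\sqrt T$ | order $+\sqrt T$ for small $\rho$, order $-\sqrt T$ for large $\rho$ |
| $3/4<\alpha\le1$ | $-GT^{2\alpha-1}$ | $-GT^{2\alpha-1}$ |

**Table 1.** The best bound on $R_1(T)$ that one policy can satisfy at all large $T$, when the interference coefficient is nonzero.

Section 2 formulates the problem and Section 3 presents the method. Section 4 states the theory, Section 5 gives an example, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Framework

Individual $t$ arrives with a context $x_t\sim\mathcal P_X$, independent of the history $\mathcal H_{t-1}$. The feature vector $\phi_t=\phi(x_t)\in\mathbb R^d$ is bounded, its first coordinate is $1$, and $\Sigma=\mathbb E\phi_t\phi_t^\top$ is nonsingular. After choosing $a_t\in\{0,1\}$, we observe
$$
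y_t=\phi_t^\top\beta_0+a_t\phi_t^\top\beta+\gamma\kappa_t+e_t,\qquad \kappa_t=\sum_{s<t}w_{ts}a_s. \tag{1}
$$
Given $(\mathcal H_{t-1},x_t,a_t)$, the noise $e_t$ has mean zero and variance at most $\sigma^2$. This is the model of Xiang et al. (2025), with $\beta=\beta_1-\beta_0$. We write $U_t=\phi_t^\top\beta$.

The parameter $\theta=(\beta_0,\beta,\gamma)$ lies in a known set $\Theta=\mathcal B_0\times\mathcal B\times[-\Gamma,\Gamma]$, which is compact and convex with nonempty interior. The weights are known and nonnegative. Define
$$
\zeta_t=\sum_{s>t}w_{st},\qquad r_{tT}=\sum_{s>T}w_{st}\quad(t\le T),\qquad m_T=\sum_{t\le T}r_{tT}.
$$
Thus $\gamma\zeta_t$ is the ISO of action $t$, and $\gamma r_{tT}$ is the part still pending at time $T$. We assume $\zeta_t>0$ and $\bar\zeta=\sup_t\zeta_t<\infty$.

### 2.2 Threshold Rules and Admissibility

A policy is a possibly randomized rule for choosing $a_t$ from $(\mathcal H_{t-1},x_t)$ for all $t\ge1$. It is not given a horizon. The *threshold rule* with deterministic multipliers $\xi_t$ plays
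$$
a_t^\xi=\mathbb I\{U_t+\gamma\xi_t\ge0\}.
$$
The myopic rule has $\xi_t=0$. The foresighted oracle $a_t^*$ has $\xi_t=\zeta_t$. Writing $\mathbb E^*$ for expectation under the oracle, the two regrets are
$$
R_1(T)=\sum_{t\le T}(\mathbb E^*y_t-\mathbb Ey_t),\qquad
R_2(T)=\sum_{t\le T}\mathbb E\{(U_t+\gamma\zeta_t)(a_t^*-a_t)\}.
$$
Collecting the coefficient of each action gives
$$
R_1(T)=R_2(T)-\gamma\sum_{t\le T}r_{tT}\,\mathbb E(a_t^*-a_t). \tag{2}
$$
We always have $R_2\ge0$, but $R_1$ can have either sign. Xiang et al. (2025) also display an expression for $R_1$ with absolute values. That expression is an upper bound on their definition, and we work with the definition.

A policy *dominates* another if its expected cumulative reward is at least as large at every horizon and larger at some horizon. A policy is *admissible* at $\theta$ if no policy dominates it. Comparisons at all large horizons correspond to the overtaking criterion of growth theory (Gale, 1967).

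### 2.3 Growing Windows

A *window* has $w_{ts}=\mathbb I\{t-g(t)\le s<t\}/g(t)$ for $t\ge2$. It is *regular* if $g(1)=g(2)=1$, the increments of $g$ lie in $\{0,1\}$, and for some $K$,
$$
g(t)\le K\,g(t-g(t))\qquad(t\ge2).
$$
A *power window* is a regular window with $g(t)=\lfloor\rho t^\alpha\rfloor$ for all large $t$. Here $0<\alpha\le1$ and $\rho>0$, with $\rho<1$ if $\alpha=1$. Truncating $\lfloor\rho t^\alpha\rfloor$ to $[1,t-1]$ gives such a window. For power windows, $\zeta_t$ converges to
$$
\zeta_\infty=1\quad(\alpha<1),\qquad \zeta_\infty=\frac1\rho\log\frac1{1-\rho}>1\quad(\alpha=1).
$$

## 3 The Proposed Method: SHIFT

We begin with the best policy for a random horizon. For a nonnegative, nonincreasing sequence $\Lambda$, define
$$
\xi_t^\Lambda=\sum_{s>t}w_{st}\frac{\Lambda_s}{\Lambda_t}\qquad\text{whenever }\Lambda_t>0.
$$

**Proposition 1** (*Optimal policy for a random horizon*). Suppose $\Lambda_t=0$ for all large $t$, and put $\lambda_T=\Lambda_T-\Lambda_{T+1}$. Every policy satisfies
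$$
\sum_T\lambda_TR_1(T)=\sum_{t:\Lambda_t>0}\Lambda_t\,\mathbb E\{(U_t+\gamma\xi_t^\Lambda)(a_t^*-a_t)\}.
$$
This quantity is minimized by the threshold rule $\xi^\Lambda$.

For a power window with $\alpha\ge1/2$, Section 4 shows that the appropriate discount is $\Lambda_t=t^{-(2\alpha-1)}$. Our default multipliers are therefore
$$
\xi_t^\circ=\sum_{s>t}w_{st}\,(t/s)^{2\alpha-1}. \tag{3}
$$
The algorithm accepts any multipliers of the form
$$
\xi_t=\xi_\infty+(B+o(1))\,t^{-\nu},\qquad 0\le\xi_\infty\le\zeta_\infty,\quad 0<\nu\le\tfrac14, \tag{4}
$$
where $B=0$ is allowed only if $\nu=1/4$. By Lemma 2, $\xi^\circ$ has this form with $\xi_\infty=1$. Its constants are $(\nu,B)=(1-\alpha,(1-\alpha)\rho/2)$ for $3/4\le\alpha<1$, and $(\nu,B)=(1/4,0)$ otherwise.

We estimate $\beta$ from occasional random actions. To estimate $\gamma$, we move the decision threshold slightly for a long block of time. This changes $\kappa_t$ to first order at a second-order cost, as in local experimentation (Keskin and Zeevi, 2014; Wager and Xu, 2021). We call the method **sh**runken **i**nterference **f**oresigh**t** (SHIFT).

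Take $L=8$ if $\alpha<1$, and an even integer $L\ge4/(1-\rho)$ if $\alpha=1$. In the epoch $(n,L^2n]$, let $\Delta z$ denote the average of a sequence $z_t$ over $(Ln/2,Ln]$ minus its average over $(L^2n/2,L^2n]$.

> **Algorithm 1: SHIFT**
>
> **Input:** multipliers satisfying (4), and any $(\hat\beta,\hat\gamma)\in\mathcal B\times[-\Gamma,\Gamma]$. Set $a_1=0$.
>
> **For** $n=1,L^2,L^4,\dots$:
>
> 1. Set $\iota=1$ if $B\hat\gamma\ge0$, and $\iota=-1$ otherwise.
> 2. For $n<t\le L^2n$, put $c_t=\hat\gamma\xi_t+\iota n^{-1/4}\,\mathbb I\{t\le Ln\}$ and draw $\chi_t\sim\mathrm{Bernoulli}(n^{-1/2})$. If $\chi_t=1$, choose $a_t$ by a fair coin. Otherwise play $a_t=\mathbb I\{\phi_t^\top\hat\beta+c_t\ge0\}$.
> 3. Let $\hat\Sigma$ and $\hat v$ be the epoch averages of $\phi_t\phi_t^\top$ and $2\sqrt n\,\chi_t(2a_t-1)\phi_ty_t$. Compute
> $$\tilde\beta=\hat\Sigma^{-1}\hat v,\qquad \tilde\gamma=\frac{\Delta y-\hat\beta^\top\Delta(a\phi)}{\Delta\kappa},$$
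> using zero for an undefined estimate.
> 4. Replace $(\hat\beta,\hat\gamma)$ by the projection of $(\tilde\beta,\tilde\gamma)$ onto $\mathcal B\times[-\Gamma,\Gamma]$.

The sign in Step 1 prevents the perturbation from cancelling the drift of $\xi_t$.

## 4 Theory

All results use the following condition.

**Assumption 4.1** (*Margin and overlap*). There are positive constants $A,\underline f,\bar f$ such that, for every $b\in\mathcal B$, the variable $-\phi_t^\top b$ has a density $f_b\le\bar f$ that is continuous and at least $\underline f$ on $[-A,A]$.

The upper bound implies the margin condition of Xiang et al. (2025). The lower bound is additional. It says that some individuals are close to indifference, so that the ISO affects decisions. Let $F_b$ be the distribution function of $f_b$, and put
$$
h(z)=\gamma^2f_\beta(\gamma z).
$$

### 4.1 Admissibility

In this subsection $\theta$ is known and $0<|\gamma|\bar\zeta<A$. Call the weight array *transient* if there is a nonnegative sequence $v$ with
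$$
\sum_tv_t^2<\infty,\qquad \sum_{t\le T}r_{tT}v_t\ge1\quad\text{for every }T. \tag{5}
$$

**Theorem 2** (*Admissibility of the foresighted oracle*).

1. If the array is transient, some threshold rule satisfies $\sup_{T\ge1}R_1(T)<0$.
2. Otherwise the oracle is admissible, and every policy with $R_2\not\equiv0$ satisfies $\limsup_TR_1(T)/R_2(T)\ge1$.
3. If $r_{tT}$ is nondecreasing in $t$ and $m_T$ is nondecreasing, the array is transient if and only if $\sum_Tm_T^{-2}<\infty$.

Part 3 applies to every regular window, for which $m_T\asymp g(T)$. It also applies to lag weights $w_{ts}=k(t-s)$. For example, if $k(j)\asymp j^{-b}$ with $b>1$, then $m_T\asymp\sum_{j\le T}j^{1-b}$, and the oracle is inadmissible exactly when $b<3/2$.

For windows, the improvement can be shared by all individuals, and the criterion extends to discounted rules.

**Theorem 3** (*Discounted rules and individual improvement*). Consider a regular window. Let $\Lambda$ be positive and nonincreasing, with $\Lambda_s\ge c_0\Lambda_t$ whenever $w_{st}>0$, for some $c_0>0$. The threshold rule $\xi^\Lambda$ is admissible if and only if
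$$
\sum_t\frac1{\Lambda_t\,g(t)^2}=\infty. \tag{6}
$$
If the series converges, another threshold rule gives every individual a strictly larger expected reward.

The oracle is the case $\Lambda\equiv1$. For a power window, the discount $t^{-b}$ with $b\ge0$ is admissible exactly when $b\ge2\alpha-1$. Hence (3) uses the mildest admissible power discount.

Condition (6) has the form of the integral test of Brown (1971) for estimating a normal mean in dimension $2\alpha+1$. In this analogy, the square-root and linear windows correspond to dimensions two and three, on either side of Stein's phenomenon.

### 4.2 Regret Analysis

From now on we consider a power window with $1/2\le\alpha\le1$, and we assume $\Gamma\zeta_\infty<A$.

#### 4.2.1 With Known Parameters

For $\alpha>1/2$, define
$$
G=\frac{(2\alpha-1)\rho^2}{8}\,h(1)\quad(\alpha<1),\qquad
G=\int_1^{\zeta_\infty}(z-1)h(z)\,dz\quad(\alpha=1).
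$$
This constant is positive whenever $\gamma\ne0$.

**Theorem 4** (*Largest sustainable gain*). Let $1/2<\alpha\le1$. Every policy, even one that knows $\theta$ and $\mathcal P_X$, satisfies
$$
\limsup_{T\to\infty}\frac{R_1(T)}{T^{2\alpha-1}}\ge-G.
$$
The threshold rule $\xi^\circ$ satisfies $R_1(T)/T^{2\alpha-1}\to-G$ and $R_2(T)=O(T^{2\alpha-1})$.

#### 4.2.2 With Unknown Parameters

Let $(\hat\beta_t,\hat\gamma_t)$ be the estimates that SHIFT uses at time $t$.

**Theorem 5** (*Error of the online estimator*). Under (4), for all large $t$,
$$
\mathbb E\|\hat\beta_t-\beta\|^2+\mathbb E(\hat\gamma_t-\gamma)^2\le Ct^{-1/2},
$$
where $C$ depends only on $\Theta,\mathcal P_X,\sigma,L,\nu$ and $\zeta_\infty$.

**Theorem 6** (*Regret of SHIFT*). With multipliers $\xi^\circ$, the following hold at every $\theta\in\Theta$.

1. If $\alpha>3/4$, then $R_1(T)/T^{2\alpha-1}\to-G$.
2. If $\alpha\le3/4$, then $|R_1(T)|+R_2(T)=O(\sqrt T)$.
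3. If $\alpha=3/4$ and $|\gamma|\rho\ge C_*$, then $\limsup_TR_1(T)/\sqrt T<0$. Here $C_*$ depends only on $\Theta,\mathcal P_X$ and $\sigma$.

Part 1 matches Theorem 4, including the constant. The next theorem shows that for $1/2<\alpha<3/4$, the oracle is inadmissible and yet a learner can overtake it only on a null set of parameters.

**Theorem 7** (*Lower bound at almost every parameter*). Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $1/2\le\alpha<3/4$. There is $c_*>0$ such that every policy that does not depend on $\theta$ satisfies
$$
\limsup_{T\to\infty}\frac{R_1(T)}{\sqrt T}\ge c_*
$$
for Lebesgue-almost every $\theta\in\Theta$. For $\alpha=3/4$, the same holds for almost every $\theta$ with $|\gamma|\rho\le c_*$. The constant depends only on $\underline f,\bar f,\sigma$, and also on $\rho$ when $\alpha=1/2$.

The threshold comes from comparing two quantities. Separating $\gamma$ from the intercept costs order $\sqrt T$ in $R_2$. By Lemma 5, the pending term in (2) can offset only order $T^{2\alpha-1}$ of this cost throughout $[T,2T]$. The two orders agree at $\alpha=3/4$.

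#### 4.2.3 Both Regrets Together

Above the threshold, a learner can overtake the oracle while keeping $R_2$ small.

**Theorem 8** (*Trade-off between the two regrets*). Let $3/4<\alpha\le1$, $1/2\le p<2\alpha-1$ and $\gamma_0>0$. For $M$ large enough, SHIFT with $\xi_t=\zeta_t-Mt^{(p-1)/2}$ satisfies
$$
R_2(T)=O(T^p),\qquad \limsup_{T\to\infty}\frac{R_1(T)}{T^{\alpha+(p-1)/2}}<0
$$
at every $\theta$ with $|\gamma|\ge\gamma_0$. Conversely, for every policy with $R_2(T)=O(T^p)$, this limit superior is greater than $-\infty$.

## 5 An Example

Let $\phi(x)=(1,x)^\top$ with $x$ uniform on $[-1,1]$, and take $\beta=(0,5)^\top$, $\gamma=1$ and a linear window with $\rho\le0.9$. Then $h=1/10$ on $[-5,5]$. By (2) and Lemmas 1 and 2, the rule with constant multiplier $\xi\in[0,\zeta_\infty]$ satisfies
$$
\frac{R_1(T)}T\longrightarrow\frac{(\xi-1)^2-(\zeta_\infty-1)^2}{20}.
$$
For $\rho=0.2$, we have $\zeta_\infty\approx1.116$, and $\xi=1$ gains about $0.0007$ per individual over the oracle. For $\rho=0.9$, we have $\zeta_\infty\approx2.558$, and the gain is about $0.121$. When $\rho\ge0.8$, we have $\zeta_\infty>2$, so even the myopic rule beats the foresighted oracle by an amount linear in $T$.

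## 6 Discussions

### 6.1 Practical Strategies

The appropriate benchmark depends on which rewards count. If decisions stop at some time and all their later effects are collected, then $R_2$ is the relevant loss and the foresighted oracle is optimal. If the process is judged by the rewards received so far, then long-range effects should be discounted, and (6) says by how much. Theorem 8 provides policies for a decision maker who cares about both criteria.

### 6.2 Conclusions and Future Work

The foresighted oracle can be dominated once the window exponent exceeds $1/2$, and a learner can overtake it once the exponent exceeds $3/4$. Several questions remain. At $\alpha=3/4$, we do not determine the sign of the best regret when $c_*<|\gamma|\rho<C_*$. Our learning results cover only power windows with $\alpha\ge1/2$. Finally, the exponents rely on the quadratic cost of moving the threshold, and other margin conditions may change them.

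## A Proof of Main Results

The proofs use Lemmas 1–5 of Appendix B. To compare a policy with a reference threshold rule $\xi$, write
$$
u_t=\mathbb E(a_t^\xi-a_t),\qquad \ell_t=\mathbb E\{(U_t+\gamma\xi_t)(a_t^\xi-a_t)\}\ge0.
$$
By (1), the expected reward of individual $t$ under the policy, minus that under the reference, is
$$
d_t=\gamma\xi_tu_t-\gamma\sum_{s<t}w_{ts}u_s-\ell_t. \tag{7}
$$
Unless stated otherwise, the reference is the oracle, so that $R_2(T)=\sum_{t\le T}\ell_t$. We also put
$$
\tau_t=\sum_{s>t}w_{st}(s-t),\qquad q=2\alpha-1.
$$
Positive constants $c$ and $C$ may change from line to line.

### A.1 Proposition 1 (Optimal policy for a random horizon)

We have $\sum_T\lambda_T\sum_{t\le T}\mathbb Ey_t=\sum_t\Lambda_t\mathbb Ey_t$. By (1), the coefficient of $a_t$ in $\sum_s\Lambda_sy_s$ is $\Lambda_tU_t+\gamma\sum_{s>t}w_{st}\Lambda_s$. This equals $\Lambda_t(U_t+\gamma\xi_t^\Lambda)$ if $\Lambda_t>0$, and zero otherwise. The identity follows, and the threshold rule minimizes each term pointwise. ∎

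### A.2 Theorem 2 (Admissibility of the foresighted oracle)

**Part 1.** Take $v$ from (5), and use the multipliers $\zeta_t-\eta v_t$, where $0<\eta\le\bar\zeta/\sup_tv_t$. On $[-\bar\zeta,\bar\zeta]$ we have $\gamma^2\underline f\le h\le\gamma^2\bar f$. Lemma 1 gives
$$
\gamma u_t\ge\gamma^2\underline f\eta v_t,\qquad \ell_t\le\tfrac12\gamma^2\bar f\eta^2v_t^2.
$$
By (2) and (5), for every $T$,
$$
R_1(T)\le\gamma^2\Big(\tfrac12\bar f\eta^2\sum_tv_t^2-\underline f\eta\Big).
$$
This is negative for small $\eta$.

**Part 2.** Suppose that $R_2\not\equiv0$ and $\limsup R_1/R_2<1$. By (2), there is $\eta>0$ such that, for all large $T$,
$$
\sum_{t\le T}r_{tT}|\gamma u_t|\ge\eta\sum_{t\le T}\ell_t.
$$
Since $u_t^2\le4\bar f\ell_t$ by Lemma 1, Lemma 3 applies with $z_t=|\gamma u_t|/\eta$. It gives a sequence $v$ satisfying (5) for all large $T$. Adding $1/\zeta_T$ to $v_T$ for each of the finitely many remaining $T$ shows that the array is transient.

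Hence, if the array is not transient, a policy with $R_2\not\equiv0$ has $\limsup R_1/R_2\ge1$ and cannot dominate the oracle. A policy with $R_2\equiv0$ has $u_t\equiv0$ and $R_1\equiv0$, so it does not dominate either.

**Part 3.** If $\sum_Tm_T^{-2}<\infty$, then $v_t=1/m_t$ satisfies (5), because $m_t\le m_T$ for $t\le T$. Conversely, (5) and Lemma 4 give $\sum_Tm_T^{-2}\le4\sum_tv_t^2$. ∎

### A.3 Theorem 3 (Discounted rules and individual improvement)

The reference is $\xi=\xi^\Lambda$. Since $\zeta_t\ge1$ by Lemma 2, we have $c_0\le\xi_t\le\zeta_t$. For any sequence $v$,
$$
\sum_{t\le T}\Lambda_t\Big(\xi_tv_t-\sum_{s<t}w_{ts}v_s\Big)=\sum_{t\le T}\tilde r_{tT}v_t,
\qquad \tilde r_{tT}=\sum_{s>T}w_{st}\Lambda_s. \tag{8}
$$
The assumptions on $\Lambda$ give $c_0\Lambda_Tr_{tT}\le\tilde r_{tT}\le\Lambda_Tr_{tT}$.

**Step 1: Domination implies convergence.** Suppose that a policy dominates the reference. All partial sums of $d_t$ are nonnegative, so summation by parts gives $\sum_{t\le T}\Lambda_td_t\ge0$. By (7) and (8),
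$$
\sum_{t\le T}\Lambda_t\ell_t\le\Lambda_T\sum_{t\le T}r_{tT}|\gamma u_t|
\le\sqrt{\Lambda_T}\sum_{t\le T}r_{tT}\sqrt{\Lambda_t}\,|\gamma u_t|.
$$
The $\ell_t$ are not all zero, since otherwise $d_t\equiv0$. Apply Lemma 3 with $l_t=\Lambda_t\ell_t$ and $z_t=\sqrt{\Lambda_t}|\gamma u_t|$. It gives a square-summable $v\ge0$ with $\sqrt{\Lambda_T}\sum_{t\le T}r_{tT}v_t\ge1$ for all large $T$. Lemma 4 now yields $\sum_T1/(\Lambda_Tm_T^2)<\infty$. Since $m_T\asymp g(T)$, the series in (6) converges.

**Step 2: An auxiliary sequence.** Suppose that the series has sum $H<\infty$, and put $\psi_t=1/(\Lambda_tg(t))$. With $N(t)$ as in Lemma 2,
$$
H\ge\sum_{s=t+1}^{N(t)}\frac1{\Lambda_sg(s)^2}\ge\frac1{\Lambda_t\,g(N(t))}\ge\frac{\psi_t}K,
$$
so $\psi$ is bounded. Define $v_t>0$ recursively by
$$
\xi_tv_t=\sum_{s<t}w_{ts}v_s+\psi_t^2. \tag{9}
$$
We claim that $v_t\le C\psi_t$.

Since $\sum_t\Lambda_t\psi_t^2=H$, identity (8) gives $c_0\Lambda_T\sum_{t\le T}r_{tT}v_t\le H$. By Lemma 2, for every $T$,
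$$
\sum_{T-g(T)/2\le s\le T}v_s\le\frac{2KH}{c_0\Lambda_T}.
$$
If $t-g(t)\le T<t$, this block contains at least $g(t)/(2K)$ integers, and $\Lambda_T\ge\Lambda_t$. The window of $t$ is therefore covered by at most $\lceil2K\rceil$ such blocks, and $\sum_sw_{ts}v_s\le C\psi_t$. The claim follows from (9) and the boundedness of $\psi$.

**Step 3: The improving rule.** The sequence $v$ is bounded, and $h\ge\gamma^2\underline f$ on $[-\bar\zeta,\bar\zeta]$. For small $\eta>0$, we can therefore choose $\xi_t'$ for every $t$ with
$$
\int_{\xi_t'}^{\xi_t}h(z)\,dz=\eta v_t,\qquad 0<\xi_t-\xi_t'\le\frac{\eta v_t}{\gamma^2\underline f}.
$$
For the rule $\xi'$, Lemma 1 gives $\gamma u_t=\eta v_t$ and $\ell_t\le C\eta^2\psi_t^2$. By (7) and (9),
$$
d_t\ge(\eta-C\eta^2)\psi_t^2.
$$
For $\eta$ small enough, this is positive for every $t$. ∎

### A.4 Theorem 4 (Largest sustainable gain)

**Step 1: Attainment.** Consider the rule $\xi^\circ$, and recall from Lemma 2 that $r_{tT}=0$ for $t<T-g(T)$.

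If $\alpha<1$, Lemma 2 gives $\zeta_t-\xi_t^\circ\sim q\rho t^{\alpha-1}/2$ and $m_T\sim\rho T^\alpha/2$. By Lemma 1 and continuity of $h$,
$$
\frac{R_2(T)}{T^q}\to\frac{h(1)}2\cdot\frac{q^2\rho^2}{4q}=G,\qquad
\frac{\gamma\sum_tr_{tT}u_t}{T^q}\to h(1)\cdot\frac{q\rho}2\cdot\frac\rho2=2G.
$$
If $\alpha=1$, then $\xi_t^\circ\to1$ and $m_T/T\to\zeta_\infty-1$. The two limits become
$$
\int_1^{\zeta_\infty}(\zeta_\infty-z)h(z)\,dz
\qquad\text{and}\qquad
(\zeta_\infty-1)\int_1^{\zeta_\infty}h(z)\,dz.
$$
In both cases, (2) gives $R_1(T)/T^q\to-G$.

**Step 2: Averaging over horizons.** For large $n$, take $\Lambda_t=(t^{-q/2}-n^{-q/2})_+^2$. Proposition 1 and Lemma 1 show that every policy satisfies
$$
\sum_T\lambda_TR_1(T)\ge-\sum_{t<n}J_t,\qquad
J_t=\Lambda_t\int_{\xi_t^\Lambda}^{\zeta_t}(z-\xi_t^\Lambda)h(z)\,dz. \tag{10}
$$
For $s>t$,
$$
\Lambda_t-\Lambda_s\le2\sqrt{\Lambda_t}\big(\sqrt{\Lambda_t}-\sqrt{\Lambda_s}\big)\le q\sqrt{\Lambda_t}\,t^{-\alpha-1/2}(s-t).
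$$
Multiplying by $w_{st}$ and summing over $s$ gives
$$
\Lambda_t(\zeta_t-\xi_t^\Lambda)^2\le q^2\tau_t^2\,t^{-2\alpha-1}. \tag{11}
$$
Since $\tau_t=O(t^\alpha)$, we have $J_t\le C/t$ for all $t<n$.

**Step 3: The constant.** Uniformly for $\log n\le t\le n/\log n$ and $t\le s\le N(t)$, we have $\Lambda_s=(1+o(1))s^{-q}$. Consider $t$ in this range.

If $\alpha<1$, then $\tau_t\sim\rho t^\alpha/2$. By (11), $\xi_t^\Lambda\to1$ uniformly, and
$$
J_t\le\frac{h(1)q^2\rho^2/8+o(1)}t=\frac{qG+o(1)}t.
$$
If $\alpha=1$, then $\xi_t^\Lambda=(1+o(1))\xi_t^\circ\to1$, and the same bound follows from the definition of $J_t$.

The remaining $t$ contribute $O(\log\log n)$. Hence $\sum_{t<n}J_t\le(qG+o(1))\log n$. The same splitting gives
$$
\sum_T\lambda_TT^q=\sum_{t<n}\Lambda_t\{t^q-(t-1)^q\}=(q+o(1))\log n.
$$
If $R_1(T)\le-G'T^q$ for all large $T$, the left side of (10) is at most $-(qG'+o(1))\log n$. Therefore $G'\le G$. ∎

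### A.5 Theorem 5 (Error of the online estimator)

Fix an epoch $(n,L^2n]$ and condition on $\mathcal H_n$. The pairs $(\phi_t,a_t)$ in the epoch are then independent. The constants below depend only on the quantities listed in the theorem. We take $n$ above a deterministic bound, which may also depend on the window and the multipliers.

**Step 1: The treatment effect.** Given $\mathcal H_{t-1}$, the vector $2\sqrt n\chi_t(2a_t-1)\phi_ty_t$ has mean $\Sigma\beta$ and second moment at most $C\sqrt n$. By orthogonality of martingale differences,
$$
\mathbb E\|\hat v-\Sigma\beta\|^2\le Cn^{-1/2},\qquad \mathbb E\|\hat\Sigma-\Sigma\|^2\le C/n.
$$
With probability at least $1-C/n$, we have $\|\hat\Sigma-\Sigma\|\le\lambda_{\min}(\Sigma)/2$. On this event,
$$
\tilde\beta-\beta=\hat\Sigma^{-1}\{\hat v-\Sigma\beta+(\Sigma-\hat\Sigma)\beta\}.
$$
Projection does not increase the error and makes it bounded. The updated estimate of $\beta$ thus has mean squared error at most $Cn^{-1/2}$.

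**Step 2: The exposure contrast.** Put $\omega=n^{-1/4}+|B\hat\gamma|n^{-\nu}$. For $t\in I=(n,Ln]$ and $t'\in I'=(2Ln,L^2n]$, condition (4) gives
$$
\iota(c_t-c_{t'})=n^{-1/4}+|B\hat\gamma|\,(t^{-\nu}-t'^{-\nu})+|\hat\gamma|\,o(n^{-\nu}).
$$
The last term is $o(\omega)$ uniformly in $\hat\gamma$, because $B\ne0$ or $\nu=1/4$. Also,
$$
(1-2^{-\nu})(Ln)^{-\nu}\le t^{-\nu}-t'^{-\nu}\le n^{-\nu}.
$$
Thus $c\omega\le\iota(c_t-c_{t'})\le2\omega$. All $c_t$ lie in $[-A,A]$, so Assumption 4.1 with $b=\hat\beta$ gives
$$
\iota(\mathbb Ea_t-\mathbb Ea_{t'})\ge c\omega,\qquad \|\mathbb Ea_t\phi_t-\mathbb Ea_{t'}\phi_{t'}\|\le C\omega. \tag{12}
$$

The choice of $L$ ensures $t-g(t)\ge4t/L$. Therefore $\Delta\kappa$ is a weighted average of actions in $I$ minus a weighted average of actions in $I'$. The weight of $a_s$ is at most $2\zeta_s/(Ln)\le C/n$. It follows that $|\mathbb E\Delta\kappa|\ge c\omega$ and $\operatorname{Var}(\Delta\kappa)\le C/n$. By Chebyshev's inequality,
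$$
\Pr(|\Delta\kappa|<c\omega/2)\le\frac C{n\omega^2}\le Cn^{-1/2}. \tag{13}
$$

**Step 3: The interference coefficient.** When $\Delta\kappa\ne0$, we have $\tilde\gamma-\gamma=Z/\Delta\kappa$, where
$$
Z=\beta_0^\top\Delta\phi+(\beta-\hat\beta)^\top\Delta(a\phi)+\Delta e.
$$
The first and last terms have mean zero, and all three have variance at most $C/n$. By (12),
$$
\mathbb EZ^2\le C/n+C\omega^2\|\hat\beta-\beta\|^2.
$$
Together with (13), this shows that the projected estimate of $\gamma$ has mean squared error at most $Cn^{-1/2}+C\|\hat\beta-\beta\|^2$. Remove the conditioning and apply Step 1 to the preceding epoch. The new estimates are used at times $t\le L^4n$, which proves the theorem. ∎

### A.6 Theorem 6 (Regret of SHIFT)

First allow any multipliers satisfying (4), and take the rule $\xi$ as the reference. If $\chi_t=0$ and $a_t\ne a_t^\xi$, then
$$
|U_t+\gamma\xi_t|\le E_t:=C\big(\|\hat\beta_t-\beta\|+|\hat\gamma_t-\gamma|+t^{-1/4}\big).
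$$
Since $E_t$ is determined by the past, $\ell_t\le Ct^{-1/2}+2\bar f\,\mathbb EE_t^2$. Theorem 5 and Lemma 1 give, for large $t$,
$$
\ell_t\le Ct^{-1/2},\qquad |u_t|\le Ct^{-1/4}, \tag{14}
$$
where $C$ has the same dependence as in Theorem 5. If $R_1^\xi$ and $R_2^\xi$ denote the regrets of the reference, then
$$
\begin{aligned}
R_2(T)-R_2^\xi(T)&=\sum_{t\le T}\{\ell_t+\gamma(\zeta_t-\xi_t)u_t\},\\
R_1(T)-R_1^\xi(T)&=\sum_{t\le T}\{\ell_t+\gamma(\zeta_t-\xi_t-r_{tT})u_t\}.
\end{aligned} \tag{15}
$$

Now take $\xi=\xi^\circ$. By Lemma 2, for large $t$ we have $|\zeta_t-\xi_t^\circ|\le C\rho t^{\alpha-1}$ and $m_t\le C\rho t^\alpha$. Moreover, $r_{tT}$ vanishes unless $t\ge T-g(T)\ge4T/L$. Hence, for large $T$, both differences in (15) are bounded in absolute value by
$$
C\big(\sqrt T+|\gamma|\rho\,T^{\alpha-1/4}\big).
$$
This is $o(T^q)$ if $\alpha>3/4$, and $O(\sqrt T)$ if $\alpha\le3/4$. Parts 1 and 2 follow from Theorem 4 and the fact that $\xi^\circ=\zeta$ when $\alpha=1/2$.

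If $\alpha=3/4$, then $L=8$, $\nu=1/4$ and $\zeta_\infty=1$, and the constants from Lemma 2 are absolute. Thus $C$ does not depend on $\rho$, and
$$
\limsup_T\frac{R_1(T)}{\sqrt T}\le-\frac{\underline f\gamma^2\rho^2}{16}+C(1+|\gamma|\rho).
$$
This is negative when $|\gamma|\rho$ is large enough. ∎

### A.7 Theorem 7 (Lower bound at almost every parameter)

Fix a policy and a number $\eta\in(0,1]$, to be chosen in Step 3. Call $\theta\in\Theta$ *exceptional* if $\limsup_TR_1(T)/\sqrt T<\eta$ and, when $\alpha=3/4$, also $8\bar f\gamma^2\rho^2\le\eta$. We show that the exceptional set is null.

**Step 1: An exceptional parameter has small $R_2$.** Let $Q_n$ be as in Lemma 5. By Lemma 2, $\tau_t\sim\rho t^\alpha/2$. Thus $Q_n=o(\sqrt n)$ if $\alpha<3/4$, and $Q_n\le\bar f\gamma^2\rho^2\sqrt n$ for large $n$ if $\alpha=3/4$. Lemma 5 gives, for all large $n$,
$$
R_2(n)\le4\eta\sqrt n. \tag{16}
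$$

**Step 2: Its exposure is nearly constant.** Write $F=F_\beta$ and $\pi_s=\Pr(a_s=1\mid\mathcal H_{s-1})$. For $t\ge2$,
$$
\kappa_t-F(\gamma)=\sum_sw_{ts}\big[(a_s-\pi_s)+\{\pi_s-F(\gamma\zeta_s)\}+\{F(\gamma\zeta_s)-F(\gamma)\}\big].
$$
The first terms are martingale differences. For the second terms, Lemma 1 gives $\mathbb E\{\pi_s-F(\gamma\zeta_s)\}^2\le4\bar f\ell_s$. Applying Jensen's inequality to the second and third sums, we obtain
$$
\sum_{t\le n}\mathbb E\{\kappa_t-F(\gamma)\}^2
\le1+3\sum_{t\le n}\Big\{\frac1{g(t)}+4\bar f\zeta_t\ell_t+\bar f^2\gamma^2\zeta_t(\zeta_t-1)^2\Big\}.
$$
Here $\zeta_t\to1$. By Lemma 2, $\sum_{t\le n}(\zeta_t-1)^2$ is $o(\sqrt n)$ if $\alpha<3/4$, and is eventually at most $\rho^2\sqrt n$ if $\alpha=3/4$. Using (16), for all large $n$,
$$
\sum_{t\le n}\mathbb E\{\kappa_t-F(\gamma)\}^2\le C_1\sqrt n,
\qquad C_1=50\bar f+\frac7\rho\,\mathbb I\{\alpha=\tfrac12\}. \tag{17}
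$$
Let $\mathcal E_j$ be the set of parameters at which (16) and (17) hold for all $n\ge j$. These sets increase, and their union contains the exceptional set.

**Step 3: Nearby points on a confounding curve cannot both lie in $\mathcal E_j$.** Put $V_\beta(\gamma)=\int_0^\gamma F_\beta(z)\,dz$. For fixed $\beta$ and $b\in\mathbb R^d$, consider the curve
$$
\gamma\mapsto\big(b-V_\beta(\gamma)\,(1,0,\dots,0)^\top,\ \beta,\ \gamma\big). \tag{18}
$$
Take $j$ so large that $\Gamma\zeta_t\le A$ for $t>j/2$. Suppose that $\theta,\theta'\in\mathcal E_j$ lie on this curve, with coefficients $\gamma$ and $\gamma+\delta$, where $0<\delta\le j^{-1/4}$. Let $n=\lceil\delta^{-4}\rceil$, so that $n\ge j$ and $1\le n\delta^4\le2$.

Given the same history, context and action, the means of $y_t$ under the two parameters differ by $\delta\{\kappa_t-F(\gamma)\}$ plus a term of absolute value at most $\bar f\delta^2/2$. The chain rule for Kullback–Leibler divergence and (17) give
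$$
\mathrm{KL}\big(P_\theta^{\mathcal H_n}\,\|\,P_{\theta'}^{\mathcal H_n}\big)
\le\frac{C_1\delta^2\sqrt n+n\bar f^2\delta^4/4}{\sigma^2}
\le C_2:=\frac{2C_1+\bar f^2}{\sigma^2}.
$$

For $n/2<t\le n$, let $S_t$ be the event that $-U_t/\zeta_t\in[\gamma+\delta/3,\gamma+2\delta/3]$. Since $\zeta_t\ge1$, it has probability at least $\underline f\delta/3$. On $S_t$, action $1$ contributes at least $\delta/3$ to $R_2$ under $\theta$, and action $0$ contributes at least $\delta/3$ under $\theta'$.

The event $S_t$ is independent of the past. Conditionally on it, the two laws of $(\mathcal H_{t-1},x_t,a_t)$ therefore still have divergence at most $C_2$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Applying it to $E=\{a_t=1\}$ gives
$$
R_2(n;\theta)+R_2(n;\theta')\ge\frac n2\cdot\frac{\underline f\delta^2}9\cdot\frac{e^{-C_2}}2
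\ge\frac{\underline fe^{-C_2}}{36}\sqrt n.
$$
This contradicts (16) if we choose $\eta=\min\{1,\underline fe^{-C_2}/300\}$.

**Step 4: Conclusion.** For every large $j$, the set $\mathcal E_j$ meets each curve (18) in finitely many points. Each curve therefore contains at most countably many exceptional points. The exceptional set is Borel, because each $R_1(T)$ is a Borel function of $\theta$. The map from $(b,\beta,\gamma)$ to the point in (18) preserves Lebesgue measure, so the exceptional set is null by Fubini's theorem. Take $c_*=\min\{\eta,\sqrt{\eta/(8\bar f)}\}$. ∎

### A.8 Theorem 8 (Trade-off between the two regrets)

By Lemma 2, the multipliers satisfy (4). If $\alpha<1$, then $(\nu,B)=(1-\alpha,\alpha\rho/2)$, because $(p-1)/2<\alpha-1$. If $\alpha=1$, then $(\nu,B)=((1-p)/2,-M)$. In both cases, the constant in (14) does not depend on $M$.

Lemma 1 gives $R_2^\xi(T)=O(T^p)$. By (14) and (15),
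$$
R_2(T)=O\big(T^p+\sqrt T+T^{p/2+1/4}\big)=O(T^p).
$$
Since $p\ge1/2$, we can fix $M$ so that, for all large $t$,
$$
\gamma\,\mathbb E(a_t^*-a_t)\ge\gamma_0^2\underline fMt^{(p-1)/2}-C\Gamma t^{-1/4}\ge t^{(p-1)/2}.
$$
By (2), $R_1(T)\le O(T^p)-m_TT^{(p-1)/2}$ for large $T$. The first claim follows because $m_T\asymp T^\alpha$ and $p<\alpha+(p-1)/2$.

Conversely, suppose $R_2(T)=O(T^p)$. Since $Q_n=O(n^{2\alpha-1})$, Lemma 5 gives
$$
\max_{n\le T<2n}R_1(T)\ge-Cn^{\alpha+(p-1)/2}
$$
for every $n$. ∎

## B Auxiliary Lemmas

**Lemma 1.** For any reference rule $\xi$ and any policy,
$$
u_t^2\le\mathbb E\big\{\Pr(a_t\ne a_t^\xi\mid\mathcal H_{t-1})^2\big\}\le4\bar f\ell_t.
$$
If the policy is a threshold rule $\xi'$, then
$$
\gamma u_t=\int_{\xi_t'}^{\xi_t}h(z)\,dz,\qquad \ell_t=\int_{\xi_t'}^{\xi_t}(\xi_t-z)h(z)\,dz.
$$

*Proof.* Let $P$ be the conditional probability in the statement. Since $\Pr(|U_t+\gamma\xi_t|\le z\mid\mathcal H_{t-1})\le2\bar fz$,
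$$
\mathbb E\big[\,|U_t+\gamma\xi_t|\,\mathbb I\{a_t\ne a_t^\xi\}\mid\mathcal H_{t-1}\big]
\ge\int_0^\infty(P-2\bar fz)_+\,dz=\frac{P^2}{4\bar f}.
$$
The left side has expectation $\ell_t$, and $|u_t|\le\mathbb EP$. The two identities follow by integrating against the density of $-U_t$ and substituting $-U_t=\gamma z$. They are trivial if $\gamma=0$. ∎

**Lemma 2.** For a regular window, let $N(t)=\max\{s:s-g(s)\le t\}$.

(a) We have $w_{st}>0$ exactly when $t<s\le N(t)$, and
$$
N(t)-t=g(N(t))\le Kg(t),\qquad 1\le\zeta_t\le K,\qquad \tau_t\le K^2g(t).
$$

(b) The weight $r_{tT}$ is nondecreasing in $t$. It vanishes for $t<T-g(T)$ and is at least $1/(2K)$ for $t\ge T-g(T)/2$. Moreover, $m_T=1+\sum_{t\le T}(\zeta_t-1)$ is nondecreasing, and $m_T\asymp g(T)$.

(c) For a power window with $\alpha<1$,
$$
\tau_t\sim\tfrac12\rho t^\alpha,\qquad \zeta_t=1+\big(\tfrac12\alpha\rho+o(1)\big)t^{\alpha-1}+O(t^{-\alpha}).
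$$
If also $\alpha>1/2$, then $m_T\sim\frac12\rho T^\alpha$ and $\zeta_t-\xi_t^\circ\sim\frac12q\rho t^{\alpha-1}$.

(d) For a power window with $\alpha=1$,
$$
\zeta_t=\zeta_\infty+O(1/t),\qquad \xi_t^\circ=1+O(1/t),\qquad m_T\sim(\zeta_\infty-1)T.
$$

*Proof.* (a) The sequence $s-g(s)$ equals $1$ at $s=2$ and has increments in $\{0,1\}$. It is unbounded, since otherwise regularity would make $g$ bounded as well. Hence $N(t)-g(N(t))=t$, and $g(N(t))\le Kg(t)$. The sum $\zeta_t=\sum_{s=t+1}^{N(t)}1/g(s)$ has $g(N(t))$ terms, each between $1/g(N(t))$ and $1/g(t)$. This gives the bounds on $\zeta_t$ and $\tau_t$.

(b) We have $r_{tT}=\sum_{s=T+1}^{N(t)}1/g(s)$, and $N$ is nondecreasing. If $t<T-g(T)$, then $N(t)<T$. If $t\ge T-g(T)/2$, then $N(t)\ge T$, so $N(t)\ge t+g(T)$. The sum then has at least $g(T)/2$ terms, each at least $1/(Kg(T))$. These facts and $r_{tT}\le K$ give $m_T\asymp g(T)$. The formula for $m_T$ holds because every row of weights after the first sums to one.

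(c) Write $N=N(t)$. Uniformly for $t<s\le N$, we have $g(s)\sim N-t\sim\rho t^\alpha$, which gives the formula for $\tau_t$. Next,
$$
\zeta_t-1=\sum_{s=t+1}^N\frac{g(N)-g(s)}{g(s)g(N)},\qquad
g(N)-g(s)=(\alpha\rho+o(1))\,t^{\alpha-1}(N-s)+O(1).
$$
Summing gives the expansion of $\zeta_t$, and (b) then gives that of $m_T$. Finally, $1-(t/s)^q\sim q(s-t)/t$ uniformly, so $\zeta_t-\xi_t^\circ\sim q\tau_t/t$.

(d) Here $N(t)=t/(1-\rho)+O(1)$ and $1/g(s)=1/(\rho s)+O(s^{-2})$. Up to errors $O(1/t)$, the sums $\zeta_t$ and $\xi_t^\circ$ equal
$$
\int_t^{t/(1-\rho)}\frac{ds}{\rho s}=\zeta_\infty
\qquad\text{and}\qquad
\int_t^{t/(1-\rho)}\frac{t\,ds}{\rho s^2}=1.
$$
The formula for $m_T$ follows from (b). ∎

The next lemma uses a telescoping sum of reciprocals, as in proofs of the criterion of Cass (1972).

**Lemma 3.** Let $z_t,l_t,k_{tT}\ge0$, with $z_t^2\le Cl_t$ and $l\not\equiv0$. Suppose that $\sum_{t\le T}k_{tT}z_t\ge\sum_{t\le T}l_t$ for all large $T$. Then some square-summable $v\ge0$ satisfies $\sum_{t\le T}k_{tT}v_t\ge1$ for all large $T$.

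*Proof.* Let $S_0$ be a positive partial sum of $l$. Put $S_t=S_0+\sum_{s\le t}l_s$ and $v_t=2z_t/S_t$. For large $T$ and all $t\le T$, we have $S_t\le2\sum_{s\le T}l_s$, which gives the required inequality. Also,
$$
\sum_tv_t^2\le4C\sum_t\frac{S_t-S_{t-1}}{S_tS_{t-1}}\le\frac{4C}{S_0}.\qquad∎
$$

**Lemma 4.** If $r_{tT}$ is nondecreasing in $t$, then every $v\ge0$ satisfies
$$
\sum_T\Big(\frac1{m_T}\sum_{t\le T}r_{tT}v_t\Big)^2\le4\sum_tv_t^2.
$$

*Proof.* By monotonicity, the expression in parentheses is a convex combination of the averages $j^{-1}\sum_{t=T-j+1}^Tv_t$ for $1\le j\le T$. Let $v_T^*$ be the largest of these averages. The discrete maximal inequality of Hardy and Littlewood (1930) states that $\sum_T(v_T^*)^2\le4\sum_tv_t^2$. ∎

**Lemma 5.** For a regular window, put $Q_n=\bar f\gamma^2n^{-2}\sum_{t<2n}\tau_t^2$. Every policy satisfies
$$
\max_{n\le T<2n}R_1(T)\ge\max\Big\{\tfrac12R_2(n)-8Q_n,\ -4\sqrt{Q_nR_2(2n)}\Big\}.
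$$

*Proof.* Take $\Lambda_t=[\min\{1,(2-t/n)_+\}]^2$. Then $\lambda$ is a probability distribution on $n\le T<2n$. Since $\Lambda_t-\Lambda_s\le2\sqrt{\Lambda_t}\,(s-t)/n$ for $s>t$,
$$
0\le\Lambda_t(\zeta_t-\xi_t^\Lambda)\le2\sqrt{\Lambda_t}\,\tau_t/n.
$$
Let $S=\sum_t\Lambda_t\ell_t$, which lies between $R_2(n)$ and $R_2(2n)$. Proposition 1, Lemma 1 and the Cauchy–Schwarz inequality give
$$
\sum_T\lambda_TR_1(T)=S-\gamma\sum_{t<2n}\Lambda_t(\zeta_t-\xi_t^\Lambda)u_t\ge S-4\sqrt{Q_nS}.
$$
Both bounds follow, since $4\sqrt{Q_nS}\le S/2+8Q_n$. ∎
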